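# SECOND ORDER SATURATION OF SPLINE AND OTHER POSITIVE LINEAR ESTIMATORS OF A DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [4] Ciesielski showed that his spline estimator of a smooth distribution function has mean uniform error $O(n^{-1/2})$, like the empirical distribution function. We determine by how much it can beat the latter. Consider a sufficiently large Hölder ball of distribution functions of smoothness $\alpha>1$, with tails $O(\lambda^{-\delta})$, $\delta>1$. The relative reduction of the error guaranteed by the best nonrandom window has the exact order $n^{-1/(4\alpha-2)}$ for $\alpha<9/4$, $(n\log n)^{-1/7}$ for $\alpha=9/4$, and $n^{-1/7}$ for $\alpha>9/4$. Thus the estimator is saturated at smoothness $9/4$, although its bias is saturated at smoothness $2$. Our main lower bound says that no linear estimator with values in $[0,1]$, of convolution type or not, improves the order $n^{-1/7}$. This holds even if the distribution is known to be either $F$ or $F+F(1-F)/10$, where $F$ is any given continuous distribution function.

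**1. Introduction.** Let $F_n$ be the empirical distribution function of a simple sample $X_1,\dots,X_n$ from a continuous $F$, and let $\|\cdot\|$ be the supremum norm. Ciesielski [4] smooths $F_n$ by a positive spline operator with window $h$. He proves that the resulting estimator $F_{n,h}$ satisfies $E\|F_{n,h}-F\|=O(n^{-1/2})$ under a smoothness condition, and that the operators are saturated at the order $h^2$. Since $F_n$ already has error $O(n^{-1/2})$, the benefit of smoothing must be sought in the *gain*

$$\Gamma_n(\hat F,F)=\sqrt n\,\big(E\|F_n-F\|-E\|\hat F-F\|\big).\tag{1.1}$$

We ask how large the gain can be, first for $F_{n,h}$ and then for any estimator

$$\hat F(x)=\frac1n\sum_{j=1}^nK(x,X_j),\qquad 0\le K\le1.\tag{1.2}$$

Here $K$ is an arbitrary Borel function, which may depend on $n$. The integrals of all linear density estimators that are themselves densities have this form.

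The first order theory is well known. The estimator $F_n$ is asymptotically minimax [7], and suitable spline and wavelet estimators obey the same functional limit theorem [8]. A nonnegative kernel with the window best suited to the density does not [10]. Second order gains are known for quadratic losses. There a nonnegative kernel gives a relative gain of order $n^{-1/3}$ for twice differentiable $F$, with $h$ of order $n^{-1/3}$ (see [2], [14], and [9] for the minimax theory). For densities, the corresponding lower bound for nonnegative convolution kernels is due to Devroye and Penrod [6]. We know of no published counterpart of these results for (1.1).

For the uniform norm the answer is different. Put

$$\Delta_n(\alpha)=\begin{cases}n^{-1/(4\alpha-2)}&\text{if }1<\alpha<9/4,\\ (n\log n)^{-1/7}&\text{if }\alpha=9/4,\\ n^{-1/7}&\text{if }\alpha>9/4.\end{cases}\tag{1.3}$$

We show that this is the exact order of the gain that $F_{n,h}$, with a nonrandom window, can guarantee on the classes of Definition 2.3 (Theorems 4.4 and 6.6). We also show that no estimator (1.2) gains more than $Cn^{-1/7}$ at both $F$ and $F+F(1-F)/10$, where $F$ is any continuous distribution function and $C$ is absolute (Theorem 5.6). So for $\alpha>9/4$ Ciesielski's estimator is optimal in order among all estimators (1.2).

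Two ideas are borrowed. Testing a positive operator on a few functions goes back to Korovkin [12]. That observing Brownian motion at resolution $h$ lowers its maximum by about $\sqrt h$, because the path near the maximum resembles a Bessel process, is the theme of [1].

**2. The spline operators.** Fix integers $r\ge2$ and $k\ge1$ with $r-k=2l$, $l\ge0$ an integer, and take the knots $t_i=h(i+r/2)$, $i\in Z$. Let $N_i$ be the B-splines with knots $t_i,\dots,t_{i+r+1}$, normalized by $\sum N_i=1$. Let $\mu_i$ be the probability measure whose density is the B-spline with knots $t_{i+l+1},\dots,t_{i+l+k}$. For $k=1$ it is a point mass. By [4, (3.18), (3.19), Definition 6.1],

$$F_{n,h}=T_hF_n,\qquad T_hG=\sum_i\mu_i(G)N_i,\qquad \mu_i(G)=\int G\,d\mu_i.\tag{2.1}$$

The value $T_hG(x)$ is an average of $G$ over $|y-x|\le(r+k)h/2$. In particular $T_h$ is a contraction, and $F_{n,h}$ has the form (1.2). The moment formulas [4, (2.12), (2.13)] give

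$$T_hp=p+c_0h^2p''\quad\text{for polynomials }p\text{ of degree}\le2,\qquad c_0=\frac{r+k}{24}.\tag{2.2}$$

DEFINITION 2.3. Let $\alpha>1$, $\delta>1$, $L\ge1$, and $m=\lceil\alpha\rceil-1$. The class $\mathscr F_\alpha$ consists of the distribution functions with $\|F^{(i)}\|\le L$ for $1\le i\le m$ and

$$|F^{(m)}(x)-F^{(m)}(y)|\le L|x-y|^{\alpha-m},\qquad 1-F(\lambda)+F(-\lambda)\le L\lambda^{-\delta}\quad(\lambda>0).$$

Unless stated otherwise, the positive constants $c,C$ depend only on $r,k,\alpha,\delta,L$. We write $\asymp$ for two-sided bounds and assume $n\ge2$. Put

$$b_h=\sqrt n\,(T_hF-F),\qquad \eta=c_0\sqrt n\,h^2.$$

For $F\in\mathscr F_\alpha$, Taylor's formula and (2.2) yield

$$\|b_h\|\le C\sqrt n\,h^\alpha\qquad(1<\alpha\le2),\tag{2.4}$$

$$\|b_h-\eta F''\|+\|b_h-\eta T_hF''\|\le C\sqrt n\,h^\alpha\qquad(2<\alpha\le3).\tag{2.5}$$

By the theorem of Komlós, Major and Tusnády [11], a sample from a continuous $F$ can be coupled with a Brownian bridge $B$ so that

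$$E\|\sqrt n(F_n-F)-B\circ F\|\le Cn^{-1/2}\log n,\tag{2.6}$$

with $C$ absolute. Writing $\kappa=E\|B\|$, we obtain, uniformly in $F$ and $h$,

$$\Gamma_n(F_{n,h},F)=\kappa-E\|T_h(B\circ F)+b_h\|+O(n^{-1/2}\log n).\tag{2.7}$$

LEMMA 2.8. *If $F\in\mathscr F_\alpha$, $n$ is large and $\Gamma_n(F_{n,h},F)\ge0$, then $h\le Cn^{-1/4}$.*

Proof. By Jensen's inequality, $\|T_hF-F\|\le E\|F_{n,h}-F\|\le Cn^{-1/2}$. It therefore suffices to show that $\|T_hF-F\|\ge c\min(1,h^2)$.

The sequence $a_i=\mu_i(N_0)$ is a nondegenerate probability distribution on $Z$ which does not depend on $h$. Hence $\max_i a^{*j}_i\le Cj^{-1/2}$. The B-spline coefficients of $T_h^{j+1}F$ are the convolution of $a^{*j}$ with the sequence $\mu_i(F)$, which increases from $0$ to $1$. So the slope of $T_h^{j+1}F$ is at most $C/(h\sqrt j)$.

Fix $\lambda$ such that $F(\lambda)-F(-\lambda)\ge3/4$ throughout $\mathscr F_\alpha$. For $j=\lceil C'h^{-2}\rceil$ with $C'$ large, $T_h^{j+1}F$ increases by at most $1/4$ on $[-\lambda,\lambda]$. Thus

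$$1/4\le\|T_h^{j+1}F-F\|\le(j+1)\|T_hF-F\|.\qquad∎$$

**3. The Brownian bridge near its extrema.** Write

$$M_+=\max B=B(\tau_+),\qquad M_-=-\min B=-B(\tau_-),\qquad D=M_+-M_-.$$

Let $\sigma=\operatorname{sgn}D$ and $\tau=\tau_\sigma$, so that $\|B\|=\sigma B(\tau)$. By symmetry, $\sigma$ is a fair sign independent of $\tau$.

We use Vervaat's theorem [16], in the form given by Biane [3]. It states that $\tau_+$ is uniform on $[0,1]$ and independent of

$$e(t)=M_+-B(\tau_++t\bmod1),\qquad 0\le t\le1,$$

and that $e$ is a normalized Brownian excursion. Equivalently, $e$ is distributed as the modulus of a three-dimensional Brownian bridge (see [15]). Every statement about $\tau_+$ has a counterpart for $\tau_-$. Put $m(\ell)=\min_{[\ell,1-\ell]}e$.

LEMMA 3.1. *With an absolute constant $C$:*

1° $E\sup_{|u-\tau|\le\ell}|B(u)-B(\tau)|\le C\sqrt\ell$ *for $\ell>0$;*

2° $\Pr\{m(\ell)\le y\}\le Cy/\sqrt\ell$ *for $y>0$ and $0<\ell\le1/2$;*

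3° $E(\int_0^1g\,de)^2\le C\int_0^1|g|$ *for every step function $g$ with $|g|\le1$.*

Proof. The excursion is reversible. On $[0,1/2]$ its law has density at most $2^{3/2}$ with respect to that of $|\mathbf W|$, where $\mathbf W$ is a three-dimensional Brownian motion. This gives 1° with $\tau_\pm$ in place of $\tau$, and hence for $\tau$. The probability that $\mathbf W$ visits the ball of radius $y$ after time $\ell$ is at most $yE|\mathbf W_\ell|^{-1}$, which gives 2°.

Finally, $de=dW+(1/e-e/(1-t))\,dt$ for a Brownian motion $W$, and the drift has $L^2$-norm at most $C/\sqrt{t(1-t)}$. So the $L^2$-norm of $\int g\,de$ is at most

$$\Big(\int g^2\Big)^{1/2}+C\int\frac{|g(t)|\,dt}{\sqrt{t(1-t)}}\le C\Big(\int|g|\Big)^{1/2}.\qquad∎$$

The next lemma is a converse to 2°.

LEMMA 3.2. *For each $\rho\in(0,1/2)$ there are $\ell_0,c>0$ with the following property. If $\ell\le\ell_0$, $[s_1,s_2]\subset[\rho\ell,\ell]$, $s_2-s_1\ge\rho\ell$, $0<y\le\sqrt\ell$ and $u\in[1/4,3/4]$, then*

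$$\Pr\Big\{\sigma=1,\ \min_{[s_1,s_2]}e\le y\ \Big|\ \tau_+=u\Big\}\ge cy/\sqrt\ell.$$

Proof. With probability at least $c$, the process $|\mathbf W|$ stays below $2\sqrt\ell$ until time $s_1$ and is then at a point $x\ge\sqrt\ell$. From there, consider the event that it reaches $y$ before $3\sqrt\ell$ and before time $s_2$. Since $|\mathbf W|$ is the Doob transform of linear Brownian motion killed at $0$, this event has probability $y/x$ times its Brownian probability, and the latter is at least $c$. Afterwards $|\mathbf W|$ stays below $4\sqrt\ell$ until time $s_2$ with probability at least $c$.

On these paths, the density of the law of $e$ on $[0,s_2]$ with respect to that of $|\mathbf W|$ is bounded below. Hence, with probability at least $cy/\sqrt\ell$, we have $\min_{[s_1,s_2]}e\le y$ and $\max_{[0,s_2]}e\le4\sqrt\ell$.

Take $\ell_0\le1/64$. By the Markov property at $s_2$, the event $\{e(1-u)>1,\ \max e<2\}$ then has conditional probability bounded below, uniformly in $u\in[1/4,3/4]$. It implies $\sigma=1$, because $M_+=e(1-u)$ and $M_++M_-=\max e$. ∎

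To treat the tails of $F$ without any assumption we need a weight. Put

$$d(u)=\min(u,1-u),\qquad w(u)=\exp\big(-1/\sqrt{d(u)}\big),$$

$$\mathcal R=\{(s,t):\ 0<s<1,\ 1/4\le t\le3/4,\ |s-t|\ge1/20\}.$$

LEMMA 3.3. 1° *The variable $D$ has a bounded density.*

2° $Ew(\tau)^{-3/4}<\infty$.

3° *The density of $(\tau_+,\tau_-,D)$ at $(s,t,y)$ is at least $c\,w(s)^{11/5}$ whenever $(s,t)\in\mathcal R$ and $|y|\le d(s)^{1/4}/2$. Here $c$ is absolute.*

Proof. With $a=a_++a_-$, the classical formulas for Brownian motion in a strip give

$$\begin{aligned}\Pr\{M_+<a_+,\,M_-<a_-\}&=\sum_{j\in Z}\big(e^{-2j^2a^2}-e^{-2(a_++ja)^2}\big)\\&=\frac{2\sqrt{2\pi}}a\sum_{j\ge1}\sin^2\frac{j\pi a_+}a\;e^{-j^2\pi^2/(2a^2)}.\end{aligned}\tag{3.4}$$

Differentiate the first series for $a\ge1$ and the second for $a\le1$. This shows that the density of $(M_+,M_-)$ is $O(e^{-a^2})$, and 1° follows.

For $u\le1/2$ and $x^2=\pi\sqrt u/2$, the reflection principle and (3.4) give

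$$\begin{aligned}\Pr\{\tau\le u\}&\le\Pr\{\max_{[0,u]}|B|\ge x\}+\Pr\{\|B\|\le x\}\\&\le Ce^{-x^2/(2u)}+Cx^{-1}e^{-\pi^2/(8x^2)}\le Cu^{-1/4}w(u)^{\pi/4}.\end{aligned}$$

Since $\pi/4>3/4$ and $1-\tau$ has the law of $\tau$, we obtain 2°.

For 3°, let $q_v(x)$ be the density at $v$ of the time when Brownian motion started at $x$ leaves $(0,1)$ through $0$:

$$q_v(x)=\sum_{j\in Z}\frac{x+2j}{\sqrt{2\pi v^3}}\,e^{-(x+2j)^2/(2v)}=\pi\sum_{j\ge1}j\sin(j\pi x)\,e^{-j^2\pi^2v/2}.$$

This function is positive and continuous. The leading terms of the two series therefore show that

$$q_v(x)\ge c\exp\Big(-\frac2{9v}-\frac{\pi^2v}2\Big)\qquad(v>0,\ 1/3\le x\le2/3).$$

Consider Brownian motion on $[0,T]$, killed at a lower barrier. By [5], the joint density of its maximum, the time $s$ of the maximum, and its endpoint is twice the product of two first passage densities to the maximum. One is taken from the starting point at time $s$, the other from the endpoint at time $T-s$. For $s<t$, apply this before and after the time $(s+t)/2$ (cf. [13]). The density of $(\tau_+,\tau_-,M_+,M_-)$ at $(s,t,a_+,a_-)$ is then

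$$4\sqrt{2\pi}\,a^{-7}q_{s/a^2}\Big(\frac{a_+}a\Big)\,q_{(1-t)/a^2}\Big(\frac{a_-}a\Big)\int_0^1q_v(x)q_v(1-x)\,dx,\qquad v=\frac{t-s}{2a^2}.$$

If $(s,t)\in\mathcal R$, $a\le2$ and $|a_+-a_-|\le a/3$, this is at least

$$c\exp\Big(-\frac{2a^2}{9d(s)}-\frac{\pi^2}{2a^2}\Big).$$

Time reversal gives the same bound for $s>t$. When $4\sqrt{d(s)}\le a^2\le5\sqrt{d(s)}$, the bound is at least $c\,w(s)^{2.13}$. Integrating over these $a$, with $a_+-a_-=y$ fixed, gives $c\,d(s)^{1/4}w(s)^{2.13}\ge c\,w(s)^{11/5}$. ∎

**4. The direct theorem for the gain.** In this section we show that smoothing lowers $E\|B\|$ by at least $c\sqrt h$. We then show that a sufficiently regular bias costs only the square of its size.

LEMMA 4.1. *For $F\in\mathscr F_\alpha$ and $h\le1$ we have $E\|T_h(B\circ F)\|\le\kappa-c\sqrt h$.*

Proof. Let $\nu_i$ be the image of $\mu_i$ under $F$, regarded as a measure on the circle $R/Z$. Then

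$$\|T_h(B\circ F)\|\le\sup_i|\nu_i(B)|\le\|B\|.$$

Call $u$ *bad* if some $\nu_i$ gives mass greater than $1/2$ to the arc $(u-\ell,u+\ell)$. A single $\nu_i$ produces a bad set of measure at most $4\ell$.

Fix $\lambda$ with $L\lambda^{-\delta}\le1/16$. At most $C/h$ of the supports of the $\mu_i$ meet $[-\lambda,\lambda]$. All the remaining $\nu_i$ live on one arc of length at most $1/16$. So the bad set has measure at most $1/16+C\ell/h$. Choose $\ell=c'h$ so that this is at most $1/8$.

If $\tau_+$ is not bad, then $\nu_i(B)\le M_+-m(\ell)/2$ for all $i$. By Lemma 3.1, 2°, we have $m(\ell)\ge c\sqrt h$ with probability at least $7/8$. The same holds for $-B$. Hence $\sup_i|\nu_i(B)|\le\|B\|-c\sqrt h$ with probability at least $1/2$. ∎

For a bounded Borel function $g$ on $R/Z$ consider the averaged modulus

$$\Omega_g(\ell)=\Big(\int_0^1\sup_{|t|\le\ell}|g(u+t)-g(u)|^2\,du\Big)^{1/2}.$$

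LEMMA 4.2. *For every integer $J\ge1$,*

$$E\|B+g\|\le\kappa+C\|g\|^2+C\sum_{j=1}^{J-1}2^{j/2}\,\Omega_g(2^{-j})^2+2\,\Omega_g(2^{-J}).$$

Proof. Put $R_\pm=\sup(\pm(B+g))-M_\pm\mp g(\tau_\pm)\ge0$. Then

$$\begin{aligned}\|B+g\|&\le\max\big(M_++g(\tau_+),\,M_--g(\tau_-)\big)+R_++R_-\\&\le\|B\|+\sigma g(\tau)+2\|g\|\,1\{|D|\le2\|g\|\}+R_++R_-.\end{aligned}$$

The second term has mean zero. The third has mean at most $C\|g\|^2$, by Lemma 3.3, 1°.

Let $o_j=\sup_{|t|\le2^{-j}}|g(\tau_++t)-g(\tau_+)|$. Splitting the circle dyadically according to the distance from $\tau_+$, we get

$$R_+=\sup_t\big(g(\tau_++t)-g(\tau_+)-e(t)\big)\le o_J+\sum_{j=1}^{J-1}\big(o_j-m(2^{-j-1})\big)_+.$$

The $o_j$ are independent of $e$, and $Eo_j^2=\Omega_g(2^{-j})^2$. Lemma 3.1, 2°, gives $E(y-m(\ell))_+\le Cy^2/\sqrt\ell$. This bounds $ER_+$, and $ER_-$ is treated alike. ∎

Let $F^{-1}(u)=\min\{x:F(x)\ge u\}$. For $F\in\mathscr F_\alpha$ with $\alpha>2$, put $\beta=F''\circ F^{-1}$ on $(0,1)$ and $\beta(0)=\beta(1)=0$. Since $F''$ vanishes on the intervals where $F$ is constant, we have $F''=\beta\circ F$.

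LEMMA 4.3. *If $F\in\mathscr F_\alpha$ and $0<2(\alpha-2)<\delta/(1+\delta)$, then $\Omega_\beta(2^{-j})\le C2^{-j(\alpha-2)}$ for $j\ge1$.*

Proof. Put $N=2^j$, $p=2(\alpha-2)$ and $x_i=F^{-1}(i/N)$, with $x_0=-\infty$ and $x_N=\infty$. Then

$$\Omega_\beta(1/N)^2\le\frac CN\sum_{i=1}^N\min(1,x_i-x_{i-1})^p.$$

The tail condition gives $|x_i|\le C(N/i)^{1/\delta}$ for $1\le i\le N/2$. By Hölder's inequality, the indices $2^q<i\le2^{q+1}\le N/2$ contribute at most $C2^{q(1-p)}(N2^{-q})^{p/\delta}$ to the sum. As $1-p>p/\delta$, these bounds add up to at most $CN^{1-p}$. The index $i=1$ contributes $1$, and the indices $i>N/2$ are handled symmetrically. ∎

THEOREM 4.4. *Let $\alpha>1$, and let $h=a\Delta_n(\alpha)^2$ with a sufficiently small constant $a>0$. Then there is $c>0$, depending also on $a$, such that for all large $n$*

$$\inf_{F\in\mathscr F_\alpha}\Gamma_n(F_{n,h},F)\ge c\,\Delta_n(\alpha).$$

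Proof. The remainder in (2.7) is $o(\sqrt h)$. For $\alpha\le2$, Lemma 4.1 and (2.4) bound the main term below by

$$c\sqrt h-C\sqrt n\,h^\alpha=(c-Ca^{\alpha-1/2})\sqrt h.$$

Let $\alpha>2$. If $\alpha\le9/4$, Lemma 4.3 applies because $\delta>1$. If $\alpha>9/4$, we double $L$ and decrease $\alpha$, keeping it above $9/4$, until the lemma applies. Since $T_h$ is a linear contraction,

$$\|T_h((B+\eta\beta)\circ F)\|\le\tfrac12\|T_h(B\circ F)\|+\tfrac12\|B+2\eta\beta\|.$$

Combine this with (2.5), (2.7) and Lemmas 4.1–4.3, taking $2^{-J}\asymp h$. We obtain

$$\Gamma_n(F_{n,h},F)\ge c\sqrt h-C\sqrt n\,h^\alpha-Cnh^4\sum_{j=0}^{J-1}2^{2j(9/4-\alpha)}.\tag{4.5}$$

In the three cases of (1.3), the last term has the order $nh^{2\alpha-1/2}$, $nh^4\log(1/h)$ and $nh^4$, respectively. In each case, for small $a$ and large $n$, the two negative terms together are at most half of the positive one. ∎

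**5. Saturation of positive linear estimators.** In this section $F$ is any continuous distribution function, $\hat F$ is any estimator (1.2), and all constants are absolute. For $u,v\in(0,1)$ put

$$\begin{gathered}\psi(u,v)=K(F^{-1}(u),F^{-1}(v))-1\{v\le u\},\\ A(u)=\int_0^1|\psi(u,v)|\,dv,\qquad b(u)=\sqrt n\int_0^1\psi(u,v)\,dv.\end{gathered}\tag{5.1}$$

Thus $b$ is the normalized bias, and $A$ plays the role of a local window.

PROPOSITION 5.2. *If $\Gamma_n(\hat F,F)\ge0$, then*

$$\Gamma_n(\hat F,F)\le C\Big(\int_0^1Aw^{3/4}\Big)^{1/2}-c\int_0^1b^2w^{12/5}+Cn^{-1/6}\log n.$$

Proof. The hypothesis and Jensen's inequality give $\|b\|\le C$. We evaluate the error at a random point $\tau'\in\{\tau_+,\tau_-\}$, which is chosen so as to profit from the bias when $M_+$ and $M_-$ are nearly equal.

*Step 1: passage to the bridge.* Write $X_j=F^{-1}(V_j)$ with uniform $V_j$, and let $G$ be the empirical process of the $V_j$. Then

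$$\sqrt n\,\big(\hat F(F^{-1}(u))-u\big)=b(u)+\int\big(1\{v\le u\}+\psi(u,v)\big)\,dG(v).$$

Divide $[0,1]$ into $N=\lceil n^{1/3}\rceil$ equal cells. By (2.6), a bridge $B$ can be coupled with the cell counts so that

$$E\max_i|G(i/N)-B(i/N)|\le Cn^{-1/2}\log n.$$

Given the counts, we draw the sample independently of $B$.

Conditioning on the counts and $B$ replaces the integrand above by its averages in $v$ over the cells. These averages lie in $[0,1]$. We may then replace $G$ by $B$, at a uniform cost whose mean is at most $CNn^{-1/2}\log n$. The indicator produces the polygonal interpolant of $B$, whose mean distance from $B$ is at most $C\sqrt{(\log N)/N}$.

Let $\bar\psi$ be the averaged $\psi$, and put $Z(u)=\int\bar\psi(u,v)\,dB(v)$. Let a sign $\sigma'$ and a point $\tau'$ be determined by $B$ and by an independent randomization. We have shown that

$$\sqrt n\,E\|\hat F-F\|\ge E\,\sigma'(B+b)(\tau')-E|Z(\tau')|-Cn^{-1/6}\log n.\tag{5.3}$$

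*Step 2: the choice of $(\sigma',\tau')$.* By Lemma 3.3, 3°, and independent thinning, there is an event $\mathcal E$ on which $(\tau_+,\tau_-,D)$ has exactly the subprobability density

$$c\,w(s)^{11/5}\,1\{(s,t)\in\mathcal R,\ |y|\le d(s)^{1/4}/2\}.$$

Outside $\mathcal E$ put $(\sigma',\tau')=(\sigma,\tau)$. On $\mathcal E$ take whichever of $(1,\tau_+)$ and $(-1,\tau_-)$ gives the larger value of $\sigma'(B+b)(\tau')$.

Write $S(s,t)=b(s)+b(t)$. On $\mathcal E$, our choice exceeds $\sigma(B+b)(\tau)$ by $(|S|-|D|)_+1\{SD<0\}$, where $S=S(\tau_+,\tau_-)$. Since $|S|\le C$, the integral of this excess over $|D|\le d(s)^{1/4}/2$ is at least $cS^2d(s)^{1/4}\ge cS^2w(s)^{1/5}$. Also $E\sigma b(\tau)=0$. Hence

$$E\,\sigma'(B+b)(\tau')\ge\kappa+c\iint_{\mathcal R}S(s,t)^2w(s)^{12/5}\,ds\,dt.$$

For every $s$, the pairs $(t,t')$ for which $(s,t)$, $(s,t')$ and $(t,t')$ all belong to $\mathcal R$ form a set of area at least $\frac25\cdot\frac3{10}$. Square the identity

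$$2b(s)=S(s,t)+S(s,t')-S(t,t')$$

and integrate it over these triples with the weight $w(s)^{12/5}$. As $w\le1$, and $w\ge c$ on $[1/4,3/4]$, the double integral above is at least $c\int b^2w^{12/5}$. Therefore

$$E\,\sigma'(B+b)(\tau')\ge\kappa+c\int_0^1b^2w^{12/5}.\tag{5.4}$$

*Step 3: the term $Z$.* Lemma 3.3, 2°, and the explicit density on $\mathcal E$ show that $Ew(\tau')^{-3/4}\le C$. Given $\tau_+=u$, we have $Z(u)=-\int\bar\psi(u,u+t\bmod1)\,de(t)$. So Lemma 3.1, 3°, gives $E(Z(u)^2\mid\tau_+=u)\le CA(u)$, and likewise for $\tau_-$. By the Cauchy–Schwarz inequality,

$$\big(E|Z(\tau')|\big)^2\le Ew(\tau')^{-3/4}\sum_\pm E\big(w(\tau_\pm)^{3/4}Z(\tau_\pm)^2\big)\le C\int_0^1Aw^{3/4}.\tag{5.5}$$

It remains to insert (5.4) and (5.5) in (5.3), and to note that $\sqrt nE\|F_n-F\|\le\kappa+Cn^{-1/2}\log n$. ∎

One distribution cannot force a lower bound, since we may take $K(x,y)=F(x)$. Two distributions can.

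THEOREM 5.6. *There is an absolute constant $C$ with the following property. Let $F$ be a continuous distribution function, let $0<\varepsilon\le1/10$, and let $F^*=F+\varepsilon F(1-F)$. Then for every $n\ge2$ and every estimator (1.2),*

$$\min\big(\Gamma_n(\hat F,F),\,\Gamma_n(\hat F,F^*)\big)\le C(n\varepsilon^2)^{-1/7}.$$

Proof. We may assume that both gains are nonnegative. Write $F^*=H\circ F$ with $H(u)=u+\varepsilon u(1-u)$. Let $\psi^*,A^*,b^*$ be the quantities (5.1) for $F^*$. Then $\psi^*(H(u),H(v))=\psi(u,v)$ and $0.9\le H'\le1.1$. Hence

$$A^*(H(u))\le1.1A(u),\qquad b^*(H(u))=\sqrt n\int_0^1\psi(u,v)H'(v)\,dv.$$

Because $0\le K\le1$, we have $|\psi|\le1$ and $(v-u)\psi(u,v)\ge0$. Consequently,

$$H'(u)b(u)-b^*(H(u))=2\varepsilon\sqrt n\int_0^1|\psi(u,v)|\,|v-u|\,dv\ge\tfrac12\varepsilon\sqrt n\,A(u)^2.\tag{5.7}$$

The inequality holds since, for given $A(u)$, the integral is smallest when $|\psi(u,\cdot)|$ is the indicator of an interval centred at $u$. It follows that $b(u)^2+b^*(H(u))^2\ge c\varepsilon^2nA(u)^4$.

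Next, $0.9\le d(H(u))/d(u)\le1.1$. So both $\tilde w=w$ and $\tilde w=w\circ H$ satisfy

$$\tilde w^{3/4}\le w^{7/10},\qquad \tilde w^{12/5}\ge w^{14/5}.$$

Apply Proposition 5.2 to $F$ and to $F^*$, substitute $H(u)$ for the variable in the second inequality, and add. With $a=\int_0^1Aw^{7/10}$, the sum of the two gains is at most

$$C\sqrt a-c\varepsilon^2n\int_0^1\big(Aw^{7/10}\big)^4+Cn^{-1/6}\log n\le C\sqrt a-c\varepsilon^2na^4+Cn^{-1/7}.$$

Maximizing over $a\ge0$ completes the proof. ∎

**6. The converse estimates.** We now show that the spline estimator needs smoothness above $9/4$ to guarantee a gain of order $n^{-1/7}$.

Fix a $C^\infty$ distribution function $F_0$ whose density is supported in $[-1,1]$ and for which $F_0(x)=x+1/2$ on $[-1/4,1/4]$. Fix also a $C^\infty$ function $\chi$, $0\le\chi\le1$, supported in $(-1/4,1/4)$ and equal to $1$ on $[-1/8,1/8]$. The test functions below have bounded Hölder norms. We assume that $L\ge L_0(\alpha)$, where $L_0(\alpha)$ is so large that $\mathscr F_\alpha$ contains them, as well as $F_0$ and $F_0+F_0(1-F_0)/10$.

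For $F\in\mathscr F_\alpha$ put $Y=T_h(B\circ F)$ and $\xi=F^{-1}(\tau)$. The locality of $T_h$ and Lemma 3.1, 1°, give

$$E\inf_{|x-\xi|\le h}\sigma Y(x)\ge\kappa-C\sqrt h.\tag{6.1}$$

PROPOSITION 6.2. *Let $\alpha>1$. For large $n$ and every $h>0$ there is $F\in\mathscr F_\alpha$ with $\Gamma_n(F_{n,h},F)\le Cn^{-1/(4\alpha-2)}$.*

Proof. By Lemma 2.8 we may assume $h\le Cn^{-1/4}$, since otherwise $F_0$ will do. Take

$$F(x)=F_0(x)+h^\alpha\chi(x)\cos(2\pi x/h),$$

which is a distribution function for small $h$. The operator $T_h$ preserves linear functions and maps $h$-periodic functions to constants. So on $[-1/10,1/10]$ the function $b_h$ equals a constant minus $\sqrt nh^\alpha\cos(2\pi x/h)$.

Lemma 3.3, 3°, gives $\Pr\{|\xi|\le1/20\}\ge c$. As $\sigma$ is a fair sign independent of $\xi$,

$$E\sup_{|x-\xi|\le h}\sigma b_h(x)=\tfrac12E\Big(\sup_{|x-\xi|\le h}b_h(x)-\inf_{|x-\xi|\le h}b_h(x)\Big)\ge c\sqrt n\,h^\alpha.$$

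By (6.1) and (2.7), the gain is at most $C\sqrt h-c\sqrt nh^\alpha+Cn^{-1/2}\log n$. Maximize this over $h$. ∎

At the critical smoothness a single distribution of Takagi type serves for all $n$ and $h$.

PROPOSITION 6.3. *There is $F\in\mathscr F_{9/4}$ such that $\sup_{h>0}\Gamma_n(F_{n,h},F)\le C(n\log n)^{-1/7}$ for all large $n$.*

Proof. The function

$$\zeta(x)=\sum_{j\ge0}2^{-j/4}\operatorname{dist}(2^jx,Z)$$

is Hölder continuous with exponent $1/4$. Let $U$ satisfy $U''=\zeta$. Put $F=F_0+a\chi U$, with $a>0$ so small that $1/2\le F'\le2$ on $[-1/4,1/4]$. Then $F''=a\zeta$ on $[-1/8,1/8]$.

At the midpoint of a dyadic interval of length $2^{-j}$, the function $\zeta$ exceeds the mean of its two endpoint values by $2^{-j/4}/2$. Hence, for each $x$, some point of $[x+2^{-j},x+3\cdot2^{-j}]$ has $|\zeta-\zeta(x)|\ge2^{-j/4}/4$. By Hölder continuity, half of this difference persists on an interval of length $c2^{-j}$ to the right of that point.

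Taking $\ell/16<2^{-j}\le\ell/8$, we obtain constants $\rho,c_1,\ell_0$ with the following property. For $u\in F([-1/20,1/20])$ and $\ell\le\ell_0$ there are a sign and an interval $[s_1,s_2]$ as in Lemma 3.2 such that

$$\pm\big(\beta(u+t)-\beta(u)\big)\ge c_1\ell^{1/4}\qquad(s_1\le t\le s_2).\tag{6.4}$$

We take $\ell_0\le1/64$ small enough for that lemma.

Consider the nonnegative variables

$$R=\|B+\eta\beta\|-\sigma(B+\eta\beta)(\tau),\qquad R'=\|Y+b_h\|-\sigma(Y+b_h)(\xi).$$

By (2.7), (6.1) and $E\sigma b_h(\xi)=0$,

$$\Gamma_n(F_{n,h},F)\le C\sqrt h-ER'+Cn^{-1/2}\log n.\tag{6.5}$$

We may therefore assume that the gain is nonnegative and that $h\ge(n\log n)^{-2/7}$. Lemma 2.8 then gives $h\le Cn^{-1/4}$ and $\eta\le C$. Decrease $c_1$ so that $z=c_1\eta/2\le\ell_0$. For large $n$ we also have $z\ge ch^{1/4}(\log n)^{-1/2}\ge h^{0.26}$.

Let $z^{3/2}\le y\le z^{5/4}$ and $\ell=(y/z)^4$. Then $\ell\le\ell_0$, $y\le\sqrt\ell$ and $c_1\eta\ell^{1/4}=2y$. Apply Lemma 3.2 to $B$ or to $-B$, according to the sign in (6.4). On the event of that lemma, $R\ge2y-y=y$. Integrating over $u$, we get

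$$\Pr\{R\ge y\}\ge cy/\sqrt\ell=cz^2/y.$$

Outside an event of probability at most $h$, the modulus of continuity of $B$ gives $\|Y-B\circ F\|\le h^{0.4}$. In that case (2.5) yields, for large $n$,

$$|R'-R|\le2h^{0.4}+Czh^{1/4}\le z^{3/2}/2.$$

Hence $\Pr\{R'\ge y/2\}\ge cz^2/y-h$ for the above values of $y$. Integration gives $ER'\ge cz^2\log(1/z)-h$, and (6.5) becomes

$$0\le\Gamma_n(F_{n,h},F)\le C\sqrt h-cz^2\log(1/z).$$

In particular $z^2\le C\sqrt h\le Cn^{-1/8}$, so that $\log(1/z)\ge c\log n$. The gain is thus at most $C\sqrt h-cnh^4\log n\le C(n\log n)^{-1/7}$. ∎

THEOREM 6.6. *Let $\alpha>1$, $\delta>1$ and $L\ge L_0(\alpha)$. Then, as $n\to\infty$,*

$$\sup_{h>0}\ \inf_{F\in\mathscr F_\alpha}\Gamma_n(F_{n,h},F)\asymp\Delta_n(\alpha).$$

*For $\alpha>9/4$ the order remains $n^{-1/7}$ when the supremum is extended to all estimators (1.2).*

Proof. The lower bound is Theorem 4.4. The upper bounds are Proposition 6.2 for $\alpha<9/4$, Proposition 6.3 for $\alpha=9/4$, and Theorem 5.6 with $F=F_0$ and $\varepsilon=1/10$ for $\alpha>9/4$. ∎

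**7. The best window for a fixed distribution.** Above the critical smoothness the same order holds at each individual distribution, and it determines the size of the window.

COROLLARY 7.1. *Fix $F\in\mathscr F_\alpha$ with $\alpha>9/4$. Then $\sup_h\Gamma_n(F_{n,h},F)\asymp n^{-1/7}$, with constants depending on $F$. Every nonrandom sequence of windows with $\liminf n^{1/7}\Gamma_n(F_{n,h_n},F)>0$ satisfies $h_n\asymp n^{-2/7}$.*

Proof. Suppose that the gain is nonnegative, so that $h\le Cn^{-1/4}$. In (5.1) we have $A\le Ch$ by locality, and $b=\eta(\beta+o(1))$ uniformly by (2.5). The function $\beta$ is nonzero on some interval, because $F''\not\equiv0$ and $F'>0$ wherever $F''\ne0$. Proposition 5.2 therefore gives

$$\Gamma_n(F_{n,h},F)\le C\sqrt h-c_Fnh^4+o(n^{-1/7})$$

with $c_F>0$. Together with Theorem 4.4 this proves both statements. ∎

**8. Comments.** By (2.6), a gain of order $n^{-1/7}$ is what $F_n$ would obtain from an additional number of observations of order $n^{6/7}$.

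The condition $0\le K\le1$ cannot be dropped from Theorem 5.6. Let $9/4<\alpha\le3$ and $1/(2\alpha-1)<\vartheta<2/7$. Put $h=n^{-\vartheta}$ and $h'=h\log n$, and consider the linear estimator

$$\hat F=T_hF_n+(I-T_h)T_{h'}F_n.$$

For $F\in\mathscr F_\alpha$, its bias $(I-T_h)(T_{h'}-I)F$ is $O(h'^\alpha)=o(\sqrt{h/n})$, by (2.5). Moreover, differentiating the B-spline series twice gives

$$E\|(I-T_h)T_{h'}(B\circ F)\|\le Ch^2E\|(T_{h'}(B\circ F))''\|\le C(h/h')^2\sqrt{h'\log n}=o(\sqrt h).$$

By (2.6) and Lemma 4.1, for large $n$ the gain is at least $cn^{-\vartheta/2}$ throughout $\mathscr F_\alpha$. This is of larger order than $n^{-1/7}$. Truncating $\hat F$ to $[0,1]$ does not increase its error, so linearity cannot be dropped either.

For $\alpha\le9/4$ we have proved the sharpness of $\Delta_n(\alpha)$ only for the spline estimators. Windows chosen from the sample, as in [4, Section 9], make the estimator nonlinear and are not covered here.

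## REFERENCES

[1] S. Asmussen, P. Glynn and J. Pitman, *Discretization error in simulation of one-dimensional reflecting Brownian motion*, Ann. Appl. Probab. 5 (1995), pp. 875–896.

[2] A. Azzalini, *A note on the estimation of a distribution function and quantiles by a kernel method*, Biometrika 68 (1981), pp. 326–328.

[3] Ph. Biane, *Relations entre pont et excursion du mouvement brownien réel*, Ann. Inst. H. Poincaré Probab. Statist. 22 (1986), pp. 1–7.

[4] Z. Ciesielski, *Asymptotic nonparametric spline density estimation*, Probab. Math. Statist. 12 (1991), pp. 1–24.

[5] E. Csáki, A. Földes and P. Salminen, *On the joint distribution of the maximum and its location for a linear diffusion*, Ann. Inst. H. Poincaré Probab. Statist. 23 (1987), pp. 179–194.

[6] L. Devroye and C. S. Penrod, *Distribution-free lower bounds in density estimation*, Ann. Statist. 12 (1984), pp. 1250–1262.

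[7] A. Dvoretzky, J. Kiefer and J. Wolfowitz, *Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator*, Ann. Math. Statist. 27 (1956), pp. 642–669.

[8] E. Giné and R. Nickl, *Adaptive estimation of a distribution function and its density in sup-norm loss by wavelet and spline projections*, Bernoulli 16 (2010), pp. 1137–1163.

[9] G. K. Golubev and B. Y. Levit, *On the second order minimax estimation of distribution functions*, Math. Methods Statist. 5 (1996), pp. 1–31.

[10] N. L. Hjort and S. G. Walker, *A note on kernel density estimators with optimal bandwidths*, Statist. Probab. Lett. 54 (2001), pp. 153–159.

[11] J. Komlós, P. Major and G. Tusnády, *An approximation of partial sums of independent RV's, and the sample DF. I*, Z. Wahrsch. Verw. Gebiete 32 (1975), pp. 111–131.

[12] P. P. Korovkin, *Linear Operators and Approximation Theory*, Hindustan Publishing, Delhi 1960.

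[13] F. Mori, S. N. Majumdar and G. Schehr, *Distribution of the time between maximum and minimum of random walks*, Phys. Rev. E 101 (2020), 052111.

[14] R.-D. Reiss, *Nonparametric estimation of smooth distribution functions*, Scand. J. Statist. 8 (1981), pp. 116–119.

[15] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

[16] W. Vervaat, *A relation between Brownian bridge and Brownian excursion*, Ann. Probab. 7 (1979), pp. 143–149.
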